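# Conditional Independence among Four Attributes: Natural Conditional Functions and Strictly Positive Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The conditional independence (CI) models over four attributes, with finite state spaces of unrestricted size, are determined in two frameworks: Spohn's natural conditional functions (NCFs) and strictly positive probability measures. In each framework they are shown to be exactly the graphoids closed under an explicit finite list of inference rules. There are 5745 models for NCFs and 5145 for strictly positive measures, and every model of the second kind is of the first kind. Thus, over four attributes, one half of Pearl's hypothesis that the two frameworks have the same laws is true, and seven rule schemata account completely for the failure of the other half.

KEYWORDS: *conditional independence, natural conditional function, strictly positive measure, graphoid, axiomatic characterization*

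## 1. INTRODUCTION

Pearl and Paz [10] introduced *graphoids* in the hope of describing conditional independence (CI) for strictly positive probability measures. The graphoid rules also hold for Spohn's *natural conditional functions* (NCFs), or ranking functions [13], and Pearl suggested that the two frameworks obey the same laws. Studený [17] showed that over three attributes every graphoid is induced by an NCF, but that no finite system of rules suffices for all numbers of attributes. The analogous result for probability is in [16], and the implication problem for arbitrary discrete measures is now known to be undecidable [3, 5].

Four attributes form the first case in which the graphoid rules are incomplete [15], and the first in which the two frameworks differ [14]. For arbitrary discrete measures this case was settled by Matúš and Studený [8, 9] (see also [18]), and for regular Gaussian measures by Lněnička and Matúš [6]. Four binary variables were classified recently [2]. To our knowledge, the case has remained open in both frameworks of Pearl's hypothesis. Spohn [14] found rules common to them. Šimeček [12] derived lower and upper bounds for the class of strictly positive models, but the bounds did not meet.

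In this article both problems are solved for finite state spaces. The second section lists the rules, and the third proves them sound. The fourth proves them complete, by one case analysis serving both frameworks, and counts the models. One longer argument is deferred to the Appendix.

## 2. BASIC CONCEPTS AND FACTS

Throughout, a, b, c, d are the four attributes in an arbitrary order, each with a finite set of states. The same letters denote their states.

**DEFINITION 1** (NCF, CI-model) *An NCF is an integer function κ on the product of the state sets, with minimum 0. Its marginals are formed by minimization. To treat both frameworks together, we put p = 2^(−κ) for an NCF and read Σ as maximum. For a* measure, *which always means a strictly positive probability measure p, Σ is the ordinary sum.*

*In both cases p(x|y) = p(xy)/p(y). For disjoint sets of attributes, A is* independent *of B given C iff p(ABC)p(C) = p(AC)p(BC) identically. The valid triplets form the* CI-model *induced by p.*

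Every CI-model is a *graphoid*: it is closed under symmetry, decomposition, weak union, contraction and intersection [10, 17]. A graphoid is determined by its triplets with singleton A and B [7]. We identify it with the set of these *statements*, written ij|K = ji|K, and call card K the *order* of ij|K. The four statements on a pair ij are denoted together by ij|∗.

We use the graphoid rules in the following form.

**(G)** If ik|jL holds, then ij|L and ij|kL are equivalent, and each of them implies ik|L.

A frequently needed consequence is this.

**(F)** If ij|k holds and ij|∅ does not, then ij|k is the only valid statement within the triple ijk.

Two further facts are standard for measures and proved for NCFs in [17, Lemma 1, Proposition 1].

- The statement ij|K holds iff the *cross ratio* p(ijK)p(i′j′K) / (p(ij′K)p(i′jK)) is identically 1.
- Within either framework, the intersection of two CI-models is a CI-model. It is induced by the product of the two functions p, with the states paired attribute by attribute.

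**DEFINITION 2** (The inference rules) *Write* **H** *for the two statements cd|ab, ab|c, and* **Q** *for the two statements cd|ab, ab|cd. Every rule applies under all permutations of the attributes. The* common rules *are:*

- (A0) cd|ab and any three of ab|∅, ab|c, ab|d, ab|cd → the fourth;
- (A1) ab|c, ac|d, ad|b → ab|∅;
- (A2) ab|c, ac|d, cd|b, bd|a → ab|∅;
- (A3) ab|c, ac|d, bd|c, bd|∅ → ab|∅;
- (A4) **H**, ac|d, bc|d → cd|∅;
- (A5) **H**, ad|c, bd|c → cd|∅;
- (A6) **H**, cd|a, cd|b → cd|∅;
- (A7) **H**, ab|∅, ad|c → ad|∅;
- (A8) **H**, ab|∅, ad|c, bd|∅ → cd|∅.

*The* probabilistic rules *are:*

- (P1) ab|c, ac|d, cd|b, ab|d → ab|∅;
- (P2) ab|c, ac|d, bd|a, bd|∅ → ab|∅;
- (P3) ab|c, ab|d, cd|a, cd|∅ → ab|∅;
- (P4) **H**, ac|d, τ → ac|∅, where τ is any one of ab|∅, ab|d, cd|b, bd|c, bd|∅;
- (P5) **H**, ab|d, τ → ab|∅, where τ is cd|∅ or cd|a;
- (P6) **Q**, bd|∅, τ → bd|ac, where τ is any one of ac|∅, ad|∅, ab|∅, ab|c;
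- (P7) **Q**, ab|c, cd|∅ → cd|a.

**REMARK 1** Rule (A0) is Spohn's [14]. Rule (A1) and the first variant of (P5) are Studený's [15, 17]. For measures, several other rules can be extracted from those in [8, 9, 18] with the help of the intersection property. We include direct proofs.

## 3. SOUNDNESS OF THE RULES

**PROPOSITION 1** *Every CI-model induced by an NCF or by a measure is closed under the common rules.*

*Proof* **(A0).** The statement cd|ab means p(abcd)p(ab) = p(abc)p(abd). Take cross ratios in a, b.

**(A3).** Applying the antecedents in turn gives

p(b|a) = Σ_c p(b|c)p(c|a) = Σ_d Σ_c p(b|c)p(c|d)p(d|a) = Σ_d p(b|d)p(d|a) = p(b).

Now suppose **H**. Then

p(d|ac) = Σ_b p(b|c)p(d|ab) and p(d|bc) = Σ_a p(a|c)p(d|ab). (1)

Evaluating Σ_{a,b} p(a|c)p(b|c′)p(d|ab) in two ways gives, for all states c, c′, d,

Σ_a p(a|c)p(d|ac′) = Σ_b p(b|c′)p(d|bc). (2)

**(A5), (A6).** In either case the two sides of (2) are p(d|c) and p(d|c′), in some order.

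**(A7).** By (1), p(d|a) = Σ_b p(b)p(d|ab) = Σ_c p(c)p(d|ac) = p(d).

**(A8).** By (1),

p(d|c) = Σ_a p(a)p(d|ac) = Σ_b p(b|c) Σ_a p(a)p(d|ab) = Σ_b p(b|c)p(d|b) = p(d).

**(A4).** Fix c, c′. By ab|c, the ratio p(c|ab)/p(c′|ab) has the form k(a)h(b). For every a we have p(c|d) = Σ_b p(b|ad)p(c|ab), and likewise for c′. Hence p(c|d)/p(c′|d) ≥ k(a) min h for every a. Similarly, bc|d bounds this ratio from above by h(b) max k for every b. It therefore equals max k · min h, whatever d is.

**(A1), (A2).** For NCFs, [17, Corollary 3] says that ab|c, ac|d, ad|b imply ac|b, and then (G) gives (A1). Rule (A2) for NCFs is proved in the Appendix.

For a measure, let T_ij be conditional expectation given i, acting on the centred functions of j, with L² norms. Then T_ji is the adjoint of T_ij, and T_ij = 0 iff ij|∅. Moreover,

ij|k implies T_ij = T_ik T_kj. (3)

The norm of T_ij is the maximal correlation [11]. It is less than 1, because under strict positivity no nonconstant function of j is also a function of i. In both rules, repeated use of (3) writes T_ab as a product of several such operators, one of which is T_ab itself. Hence T_ab = 0. ■

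The probabilistic rules need three elementary facts. The first is classical [1].

**LEMMA 1**

(a) *Two measures that factorize over the same class of sets of attributes, and have the same marginals on these sets, coincide. In particular, if p(ijk) is a product of functions of pairs and satisfies ij|∅ and ik|∅, then p(ijk) = p(i)p(jk).*

(b) *Let positive functions satisfy Σ_z k_z(x)h_z(y) = 1 for all x, y. Let μ_n, ν_n be probability distributions, possibly with zeros, such that for each z the product of expectations μ_n(k_z)ν_n(h_z) does not depend on n. Then neither factor depends on n.*

(c) *If a measure satisfies Σ_x p(x|y)p(x|z)/p(x|w) = 1 for all states y, z, w, then x and w are independent.*

*Proof* (a) The two measures p, q satisfy Σ(p − q) log(p/q) = 0, so p = q.

(b) Call the product q(z), so that Σ q(z) = 1, and put r_z = μ_n(k_z)/μ_m(k_z). Integrating the assumed identity against μ_n × ν_m and μ_m × ν_n gives Σ q(z)r_z = 1 = Σ q(z)/r_z. As r + 1/r > 2 for positive r ≠ 1, all r_z equal 1.

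(c) Averaging with weights p(y)p(z) gives Σ_x p(x)²/p(x|w) = 1. This is the case of equality in the Cauchy–Schwarz inequality. ■

**PROPOSITION 2** *Every CI-model induced by a measure is closed under the probabilistic rules.*

*Proof* **(P1)–(P3).** By (3) we have, respectively,

- T_ab = T_ad T_db T_bc T_cb = T_ab T_bc T_cb;
- T_ba T_ab = (T_ba T_ad) T_dc T_cb = T_bd T_dc T_cb = 0;
- T_ba T_ab = T_bc (T_ca T_ad) T_db = T_bc T_cd T_db = 0.

Each equation forces T_ab = 0.

**(P4).** If τ = ab|∅, then p(c|ab) = k_c(a)h_c(b) with k_c(a) = p(a|c)/p(a). Fix d, and apply Lemma 1(b) to the point mass at a and the distribution p(b|ad), indexed by a. The product is p(c|ad) = p(c|d). So k_c is constant, which means ac|∅.

If τ = ab|d, note that for fixed d the measure p(abc|d) = p(ab|d)p(c|ab) is a product of functions of pairs. Lemma 1(a) gives ac|bd. Then (G) gives ac|b and ac|∅.

For the next two variants, ac|d turns the left side of (2) into p(d|c′) Σ_a p(a|d)s(a), where s(a) = p(a|c)/p(a|c′). If τ = cd|b, the right side is p(d|c′), and Lemma 1(c) applies.

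If τ = bd|c, the right side is p(d|c). Thus r(d) = p(d|c)/p(d|c′) equals Σ_a p(a|d)s(a). By ac|d, also s(a) = Σ_d p(d|ac′)r(d). Each of r, s is an average of the other with strictly positive weights. So both are constant, and ac|∅ follows.

If τ = bd|∅, use the identity for mutual information (cf. [18])

I(c;d|ab) + I(a;b|c) + I(a;c|d) + I(b;d) = I(a;c|bd) + I(b;d|c) + I(c;d|a) + I(a;b).

The left side vanishes. Hence ab|∅ holds, and the first variant applies.

**(P5).** The variant τ = cd|∅ is the rule from [15]. If τ = cd|a, substitute p(d|ab) = p(d|a)p(b|d)/p(b|a) into the first equation of (1) and use Lemma 1(c).

**(P6), (P7).** By the Hammersley–Clifford theorem [4], **Q** means that p factorizes over ac, cb, bd, da. In particular p(abd) is a product of functions of pairs. By (G), bd|a implies bd|ac.

If τ = ac|∅, Lemma 1(a) gives p = p(ad)p(bc). If τ is ad|∅ or ab|∅, the same lemma applied to p(abd) gives bd|a.

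In the two remaining cases ab|c holds, so p(d|ab) = p(abcd)/p(abc) has the form k_d(a)h_d(b). Under bd|∅, apply Lemma 1(b) to p(a|b) and the point mass at b. It shows that h_d is constant, so bd|a holds. Under cd|∅, apply it to p(a|c) and p(b|c). It shows that p(d|ac) = k_d(a) Σ_b p(b|c)h_d(b) does not depend on c. ■

## 4. CHARACTERIZATION OF THE CI-MODELS

Every CI-model will be obtained by intersecting permuted copies of the models in the following list.

**EXAMPLE 1** (The generating models) Measures are given up to a constant factor, with ε = 1/10. In their formulas all variables take the values ±1, and some attributes are tuples of such variables. NCFs are given up to an additive constant. Their attributes take the values 0, 1 unless stated otherwise, and [·] denotes the indicator of a condition. Each item ends with its complete list of valid statements.

*Models induced in both frameworks.*

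1. p = 1+εab; κ = ab. All statements except ab|∗.

2. p = 1+εabc; κ = abc. All except ab|c, ac|b, bc|a, ab|cd, ac|bd, bc|ad.

3. p = 1+εabcd; κ = abcd. All of order at most 1.

4. (The *chain* a–c–b.) p = (1+εac)(1+εcb); κ = [a≠c]+[c≠b]. All except ac|∗, bc|∗, ab|∅, ab|d.

5. (The *path* a–b–c–d.) p = (1+εab)(1+εbc)(1+εcd); κ = [a≠b]+[b≠c]+[c≠d]. Valid: ac|b, ad|b, ad|c, bd|c, ac|bd, ad|bc, bd|ac.

6. p = (1+εabc)(1+εcd); κ = abc+[c≠d]. Valid: all of order 0 except cd|∅, and ac|d, ad|c, bc|d, bd|c, ad|bc, bd|ac.

7. p = (1+εxyz)(1+εax)(1+εby)(1+εdz) with c = (x,y,z); κ = (1−c)(a+b+d)+2c. Valid: ab|c, ad|c, bd|c, ab|cd, ad|bc, bd|ac, ab|∅, ad|∅, bd|∅.

8. p = (1+εax)(1+εxd)(1+εdy)(1+εyb) with c = (x,y); κ = [a≠c]+[b≠c]+2[c≠d]. Valid: the first six statements of item 7, and ab|d.

9. p = (1+εcsb)(1+εdtb) with a = (s,t); κ = a(bc+(1−b)d). Valid: all of order 0, and cd|ab, bc|d, bd|c, cd|b.

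10. p = (1+εc(1+a)(1+b))(1+εd(1−a)(1−b)); κ = c(1−ab)+d·max(a,b). Valid: cd|ab, ab|∅, cd|a, cd|b.

11. p = (1+εabc)(1+εabd); κ = c[a=b]+d[a≠b]. Valid: all of order 0 except cd|∅, and cd|ab, ac|d, ad|c, bc|d, bd|c.

12. p = (1+εd(s+tb))(1+εc(ε²s+(1−ε²)tb)) with a = (s,t); κ = c[a=b]+d[a≠b]+max(b,[a=d]). Valid: cd|ab, ab|∅, ac|d, bc|∅, bd|∅, bc|d, bd|c.

13. p = (1+εax)(1+εby)(1+εabd) with c = (x,y); κ = c(2−a−b)+abd. Valid: **H**, ab|∅, ad|∅, bd|∅.

14. p = (1+εax)(1+εrx+εwy)(1+εdw(ar−ε²)) with b = (r,w), c = (x,y); κ = [a≠c]+2c+(1−c)b+d[2a+b≠3] with b ∈ {0,1,3}. Valid: **H**, ad|c, ad|∅, bd|∅.

15. p = (1+εac)(1+εc(r+w))(1+εd(arw−ε²(r+w))) with b = (r,w); κ is that of item 14 plus [a≠c]. Valid: **H**, ad|c, bd|∅.

*Further measures.*

16. p = (1+εac)(1+εcb)(1+εbd)(1−εda). Valid: **Q**, ab|∅, cd|∅.

17. p = (1+εda)(1+εac)(1+εcb)(1−ε³bd). Valid: **Q**, bd|∅.

18. p = (1+εd(s+r+tw))(1+εc(r+ε²s−ε²tw)) with a = (s,t), b = (r,w). Valid: cd|ab, ab|∅, ac|d, cd|b.

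19. p = (1+εac)(1+εbc)(1+εad)(1+εbd)(1−ε²ab). Valid: **H**, ab|d.

20. p = θ^(ac)·(1+εbc)(1+εad)(1+εbd)(1−ε²ab), where θ = (253/252)^(1/4). Valid: **H**, ac|d.

21. p = 1+ε(ad+dc+cb)+ε²ac+ε³ab. Valid: ab|c, ac|d, bd|∅.

22. p = 1+ε(ad+db+bc)+ε²cd+ε³ac+ε⁴ab. Valid: ab|c, ac|d, cd|b.

23. p = 1+ε(a+b)(c+d)+ε²(ab+cd). Valid: ab|c, ab|d, cd|a, cd|b.

*Further NCFs.*

24. κ = c(a+b−1)+d(a−b) with c, d ∈ {−1,1}. Valid: **Q** and all of order 0.

25. The same formula with c, d ∈ {−1,0,1}. Valid: **Q** and all of order 0 except cd|∅.

26. κ = a(c−d)+b(1−c−d)+2c+2d. Valid: **Q**, ab|∅, ab|c, ab|d, cd|∅.

27. κ = [d≠a]+[a≠c]+[c≠b]−[b≠d]+2b+2d. Valid: **Q**, ab|c, cd|a, bd|∅.

28. κ = [a≠c]+[b≠c]+d(1+a−b). Valid: **Q**, ab|c, ad|∅, bd|∅, cd|∅.

29. The same formula with c ∈ {0,1,2}. Valid: **Q**, ab|c, ad|∅, bd|∅.

30. κ = 2[a≠d]+2[b≠c]+[a≠c]+[b≠d]−[a≠b]. Valid: **H**, ab|d, ac|d, bd|c.

31. κ is that of item 30 plus 4a. Valid: **H**, ab|d, ac|d, cd|b.

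32. κ = (c+d)(1−a−b)+ab+2a+2b. Valid: **H**, ab|d, cd|∅, cd|a, cd|b.

33. κ = (c+d)(a−b)−ab+a+2b. Valid: **H**, ab|d, cd|∅, cd|b.

34. κ = g+a(2−d), where g = b(1+d−a)+c(2+a−2b). Valid: **H**, ac|d, ab|∅, cd|b.

35. κ = g+[a≠d]. Valid: **H**, ac|d, ab|∅, bd|∅, bd|c.

36. κ = g+a(1−d). Valid: **H**, ac|d, ab|∅, bd|∅.

37. κ is as in item 35 for b ∈ {0,1}, and κ = 4+c(a−1) for a third state b = 2. Valid: **H**, ac|d, bd|∅.

Each list is checked by forming the marginals and their cross ratios. For a measure, expand using x² = 1 and delete the monomials containing an eliminated variable. For an NCF of the form u + xv, with x ∈ {0,1} not occurring in u or v, eliminating x leaves u + min(0,v). The less obvious marginals are these.

- In items 12 and 18, p(acd) ∝ (1+εds)(1+ε²cd). The marginal p(bcd) is proportional to 1+ε²cd and to (1+εdr)(1+εcr), respectively.
- In item 12, κ(acd) = [a=d]+cd and κ(bcd) = b+cd.
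- In items 14 and 15, p(acd) is proportional to (1+εax)(1−ε⁴dy) and to (1+εac)(1−2ε⁴cd), respectively. In item 14, κ(acd) = [a≠c]+2c+(1−c)d.
- In item 20, eliminating b leaves the factor 1+ε²cd−ε³ac−ε³ad. Its cross ratio in a, c is θ⁻⁴.
- Item 30 has the same three-dimensional marginals as 2[a≠d]+[d≠c]+2[c≠b].
- In items 34–36, min_b g = c(1+d).

The NCFs in items 1–3 come from [17, Lemma 3]. Item 10 is a noisy version of the well-known four-atom example [9]. Item 32 plays the role of Spohn's counterexample [14].

**PROPOSITION 3** *Let M be a graphoid over four attributes, closed under the common rules, and let σ be a statement outside M. Then some NCF satisfies M but not σ. If M is also closed under the probabilistic rules, then some measure does so.*

*Proof* Call such an NCF or measure a *witness*. Call a statement *true* or *false* according as it belongs to M or not. A triple of attributes is *free* if its three statements of order 1 are false. Items of Example 1 are used after a suitable permutation.

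**I.** *We may suppose that σ has order 0, or has order 1 and lies in a free triple.*

Indeed, σ may be replaced by any statement equivalent to it both in M and in every CI-model containing M. Let σ = ab|cd.

- If no statement of order 2 is true, take item 3.
- If ad|bc or a symmetric statement is true, (G) replaces σ by a statement of order 1.
- If cd|ab is the only true statement of order 2, then ac|b, bc|a, ad|b, bd|a are false by (G). If abc or abd is free, take item 2. Otherwise ab|c and ab|d are true, and (A0) replaces σ by ab|∅.

Finally, (G) replaces a statement of order 1 in a nonfree triple by one of order 0.

The remaining steps are distinguished by the true statements of order 2.

**II.** *Two of them concern intersecting pairs, say ad|bc and bd|ac.*

By (G), the following facts hold, together with their images under a ↔ b. The statement ad|c is true, and the four statements cd|∗ are equivalent. Further,

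ab|c ⇔ ab|cd, ac|∅ ⇔ ac|d, ac|b ⇔ ac|bd.

Each of ac|∅, cd|∅ implies ad|∅, and each of ac|b, cd|∅ implies ad|b. Up to symmetry there are six cases.

- σ lies in the free triple abc. Take item 2.
- σ lies in the free triple abd. Then cd|∗, ac|b, bc|a are false. If ab|c is false, take item 6. Otherwise ac|∗ and bc|∗ are false; take item 7.
- σ = cd|∅. Take item 1.
- σ = ac|∅. If ac|b is false, take item 1. Otherwise ad|b is true, and (F) and (G) make ab|∗ and bc|∗ false. Take the chain a–b–c.
- σ = ab|∅. If ab|d is true, then (F) and the implications above make ac|∗, bc|∗, cd|∗ false; take item 8. Otherwise take the chain a–c–b if ab|c is true, and item 1 if not.
- σ = ad|∅. Then ac|∅ and cd|∗ are false. If ad|b is false, take the chain a–c–d. Otherwise (F) applies to abd, and bc|∗ are false. At most one of ab|c, ac|b is true. Take item 8 with b ↔ d if ab|c is true, and the path a–b–c–d if not.

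**III.** *They are exactly ab|cd and cd|ab.*

Call ac, ad, bc, bd the *sides*, and call a pair ij *independent* if ij|∅ is true. By (G), all statements of order 1 on the sides are false. Hence, if ij|k is true, the sides ik and jk are not independent. By (A0), any two of cd|∅, cd|a, cd|b imply the third, and likewise for ab.

Suppose that no side is independent. If σ concerns a side, take item 1. If σ concerns cd, say, then at most one of cd|∅, cd|a, cd|b is true. When cd|∅ is false, one of the chains c–a–d, c–b–d is a witness. When it is true, take item 26 for NCFs. For measures, (P7) makes ab|c and ab|d false; take item 16.

Suppose that the side bd is independent, so that ab|d and cd|b are false. For measures, (P6) and the symmetry a ↔ c, b ↔ d show that M is the model of item 17.

For NCFs, if no statement of order 1 is true, take item 24 when σ has order 1. When σ has order 0, take item 1 for a side and item 25 otherwise.

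In the remaining case we may assume, by the same symmetry, that ab|c is true. Then ab|∅, ac|∅, bc|∅ are false. If cd|a is true, M is the model of item 27. If not, M is contained in the model of item 28, and one of items 28, 29, 1 is a witness.

**IV.** *The only one is cd|ab.*

Here ac|b, bc|a, ad|b, bd|a are false. Thus, if ab|c is true, then ac|∅ and bc|∅ are false. We use the symmetries a ↔ b and c ↔ d.

(a) *Both ab|c and ab|d are false.* For the free triples abc and abd take item 2. For a free triple acd take item 9, and for σ = ab|∅ take item 1.

Let σ = cd|∅. By (F), item 10 is a witness if cd|a and cd|b are both true, and the chain c–a–d is one if only cd|a is true. If neither is true, take item 11.

Let σ = ac|∅. If ac|d is false, take item 1. Otherwise (F) applies to acd, so cd|∅ is false. If cd|b is false, take item 12. If it is true, (F) applies to bcd; take item 18 for measures and item 34 for NCFs.

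(b) *Both ab|c and ab|d are true.* By (A0), ab|∅ is false. For measures, (P4) and (P5) show that M is the model of item 19.

For NCFs, suppose first that ac|d or a symmetric statement is true, say ac|d. Then (F) applies to acd, and bc|d is false by (A4). By (F), at most one of bd|c, cd|b is true. So M is the model of item 30, that of item 31, or their intersection.

Otherwise M consists of **H**, ab|d and a subset of {cd|∅, cd|a, cd|b}. By (A6), this subset is not {cd|a, cd|b}. The full set is given by item 32, and {cd|∅, cd|b} by item 33. Intersecting item 33 with its image under a ↔ b, with item 31, or with item 30 gives {cd|∅}, {cd|b}, or the empty set.

(c) *ab|c and ac|d are true, and ab|d is false.* By (F) and (A4), M consists of **H**, ac|d and a subset X of {ab|∅, bd|∅, bd|c, cd|b}. For measures X is empty by (P4), and M is the model of item 20.

For NCFs, cd|b excludes bd|∅ and bd|c by (F). In the presence of bd|c, the statements ab|∅ and bd|∅ are equivalent by (A3) and (A7). Eight sets X remain. They are given by items 34, 35, 36, 37 and the intersections 34∩31, 35∩30, 34∩36, 34∩37.

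(d) *ab|c is true, and ab|d, ac|d, bc|d are false.* Now ac|∗ and bc|∗ are false. For σ = ac|∅ take item 1, and for σ = ab|∅ the chain a–c–b. For the free triple abd take item 2. For a free triple acd take item 6, permuted so that bc is its dependent pair.

Let σ = cd|∅. If cd|a is true, then cd|b is false by (A6), and the chain c–a–d is a witness. So, by symmetry, suppose both are false. If ad|c and bd|c are false too, take item 13. Otherwise let ad|c be true, so that bd|c is false by (A5). If bd|∅ is false, take the chain c–b–d. If it is true, ab|∅ is false by (A8); take item 14.

Let σ = ad|∅. If ad|c is false, take item 1. Otherwise (F) applies to acd, and (A7) and (A5) make ab|∅ and bd|c false. By (F), at most one of bd|∅, cd|b is true. Take item 15 or the path a–c–b–d.

**V.** *No statement of order 2 is true.*

Item 2 handles the free triples, so let σ = ab|∅. If ab|c and ab|d are false, take item 1.

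Suppose first that ab|c and ac|d are true, possibly after applying a ↔ b or c ↔ d. Then (F) applies to abc and acd, and ad|b is false by (A1).

If bd|∅ is true, then (F) and (A3) leave only bd|a as a possible further statement. For NCFs take item 34, with (a,b,c,d) renamed (b,d,a,c). For measures, bd|a is false by (P2); take item 21.

If bd|∅ is false, the further true statements are at most one of ab|d, bd|a and at most one of bd|c, bc|d, cd|b. Rule (A1) excludes {bd|a, bc|d}, and (A2) excludes {bd|a, cd|b}. The other four combinations, with their subsets, have the following witnesses:

- {ab|d, bd|c}: the path a–d–c–b;
- {ab|d, bc|d}: item 8 with c ↔ d;
- {ab|d, cd|b}: item 31;
- {bd|a, bd|c}: item 31, renamed as above.

For measures, (P1) excludes the last two combinations. The only subsets not covered by the first two are {cd|b} and {bd|a}. Their witnesses are item 22 and its renamed copy.

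Suppose finally that no such labelling exists. If only one of ab|c, ab|d is true, the corresponding chain is a witness by (F). If both are true, then M ⊂ {ab|c, ab|d, cd|∅, cd|a, cd|b}. For NCFs take item 32. For measures take item 23 if cd|∅ is false. Otherwise (P3) makes cd|a and cd|b false; take item 10 with a ↔ c, b ↔ d. ■

The main results now follow.

**THEOREM 1** *Over four attributes with finite state spaces, the CI-models induced by NCFs are exactly the graphoids closed under (A0)–(A8).*

**THEOREM 2** *Over four attributes with finite state spaces, the CI-models induced by strictly positive probability measures are exactly the graphoids closed under (A0)–(A8) and (P1)–(P7).*

*Proof of Theorems 1 and 2* Necessity is Propositions 1 and 2. Conversely, for each statement outside the given graphoid take a witness from Proposition 3, and intersect the induced models. If there is no such statement, a constant function induces the graphoid. ■

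**COROLLARY 1** *Over four attributes, every CI-model induced by a strictly positive measure on a finite state space is induced by an NCF. The CI-model of an NCF is induced by such a measure iff it is closed under (P1)–(P7).*

**COROLLARY 2** *Over four labelled attributes, the classes in Theorems 1 and 2 have 5745 and 5145 members, respectively.*

*Proof* The proof of Proposition 3 realizes every set of statements that obeys (G) and the restrictions derived in steps II–V. So it suffices to count these sets. A triple carries four graphoids when all its pairs are dependent, and two for every other pattern of dependent pairs.

*Step II.* Join i and j when ij|kl is false. The disconnected graphs carry 66 models in total. Each of the 12 paths carries 5, each of the 4 stars 18, and each of the 12 triangles with a pendant edge 38. This gives 654 in both frameworks.

*Step III* (3 labellings). Without an independent side there are 25 models, of which (P7) removes 6. With one there are 60 + 24 + 4 for NCFs, according as zero, one or two statements of order 1 are true, and 4 for measures. The totals are 113 and 23.

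*Step IV* (6 labellings). Case (a) gives 2(8² + 10²) = 328. Case (b) gives 17 for NCFs and 1 for measures, and case (c) gives 32 and 4. Case (d) gives 2(32 + 12 + 20) = 128, according as cd|∅ is true, only ab|∅ is, or neither is. The totals are 505 and 461.

*Step V.* Join the dependent pairs. The 41 graphs without a triangle carry 16 models each, and the 16 graphs with one triangle carry 32 each. The 6 graphs with two triangles carry 64 − 8 each by (A3), and (P2), (P3) remove 4 + 3 more from each. The complete graph carries 256 − 32 − 6 by (A1), (A2), and (P1) removes 24 more. The totals are 1722 and 1656.

Altogether, 654 + 339 + 3030 + 1722 = 5745 and 654 + 69 + 2766 + 1656 = 5145. ■

## 5. APPENDIX: PROOF OF (A2) FOR NCFS

We borrow from the Appendix of [17] the idea of examining states that are mixed around a cycle.

Write κ(z|y) = κ(yz) − κ(y) and π(x,y) = κ(x) + κ(y) − κ(xy). The antecedents are the statements xy|z, where (x,y,z) runs through

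(a,b,c), (c,a,d), (d,c,b), (b,d,a).

These four types are permuted cyclically by a → c → d → b → a. For each of them,

κ(xyz) = κ(x) + κ(yz) − π(x,z), (4)

and minimizing over z gives

π(x,y) = max_z {π(x,z) − κ(z|y)}. (5)

Let m be the largest value of π on the cycle of pairs ab, ac, cd, db. Call a pair of states *tight* if it attains m. A triple of states (x,y,z) of one of the four types is *rising* if (x,z) is tight and (x,y) is not. It is *falling* if (x,y) is tight and (x,z) is not. Its *weight* is κ(x) + κ(yz). Suppose that rising or falling triples exist, and let w be their least weight.

**I.** *No rising triple has weight w.* By (4), such a triple has rank w − m. Extend it to a state of all four attributes with the same rank. Going round the cycle of pairs, we find in this state a falling triple, say of weight w′. Its rank exceeds w′ − m by (4), and is at most w − m. Hence w′ < w, a contradiction.

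**II.** *No falling triple has weight w.* By symmetry, let (a,b,c) be one. Applying (5) twice, choose c′ with (a,c′) tight and κ(c′|b) = 0, and then d with (c′,d) tight and κ(d|a) = 0. Thus κ(d) ≤ κ(ad) = κ(a). The pair (c,d) is not tight, since otherwise (5) would make (a,c) tight.

If (b,d) is tight, then (d,c,b) is rising and has weight at most w, contrary to step I. If it is not tight, then (5) gives κ(a|d) > 0, so κ(d) < κ(a). Now (d,c′,b) is falling and has weight κ(d) + κ(b) < w, again a contradiction.

**III.** Hence in every state of the four attributes, either all four pairs are tight or none is. Changing one coordinate leaves some pair unchanged, and at least one state has a tight pair. So all pairs are tight in all states. In particular π(a,b) is constant, which gives ab|∅. ■

## 6. CONCLUSION

Theorems 1 and 2 carry the three-attribute classification of [17] to the first case in which the graphoid rules do not suffice. Over four attributes with finite state spaces, every question of CI implication in either framework can now be answered by closing the premises under the graphoid rules and the appropriate rules of Definition 2. Whenever the implication fails, a permuted item of Example 1 is a counterexample.

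The theorems also give the exact status of Pearl's hypothesis at this size. Every inference valid for NCFs is valid for strictly positive measures. The converse fails precisely through (P1)–(P7), which exclude 600 models. We make no claim about five or more attributes.

## References

1. Birch, M. W., Maximum likelihood in three-way contingency tables, *J. Roy. Statist. Soc. Ser. B* 25, 220–233, 1963.
2. *Conditional-independence structures of four binary variables*, preprint, arXiv:2612.43101.
3. Kühne, L., and Yashfe, G., On entropic and almost multilinear representability of matroids, arXiv:2206.03465, 2022.
4. Lauritzen, S. L., *Graphical Models*, Clarendon Press, Oxford, 1996.
5. Li, C. T., Undecidability of network coding, conditional information inequalities, and conditional independence implication, *IEEE Trans. Inform. Theory* 69, 3493–3510, 2023.
6. Lněnička, R., and Matúš, F., On Gaussian conditional independence structures, *Kybernetika* 43, 327–342, 2007.
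7. Matúš, F., Ascending and descending conditional independence relations, in *Transactions of the 11th Prague Conference*, Vol. B, Kluwer, Dordrecht, 189–200, 1992.
8. Matúš, F., Conditional independences among four random variables II and III, *Combin. Probab. Comput.* 4, 407–417, 1995, and 8, 269–276, 1999.
9. Matúš, F., and Studený, M., Conditional independences among four random variables I, *Combin. Probab. Comput.* 4, 269–278, 1995.
10. Pearl, J., and Paz, A., Graphoids: A graph-based logic for reasoning about relevance relations, in *Advances in Artificial Intelligence II*, North-Holland, Amsterdam, 357–363, 1987.
11. Rényi, A., On measures of dependence, *Acta Math. Acad. Sci. Hungar.* 10, 441–451, 1959.
12. Šimeček, P., A short note on discrete representability of independence models, in *Proceedings of the 3rd European Workshop on Probabilistic Graphical Models*, Prague, 287–292, 2006.
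13. Spohn, W., Ordinal conditional functions: A dynamic theory of epistemic states, in *Causation in Decision, Belief Change, and Statistics*, Vol. II, Kluwer, Dordrecht, 105–134, 1988.
14. Spohn, W., On the properties of conditional independence, in *Patrick Suppes: Scientific Philosopher*, Vol. 1, Kluwer, Dordrecht, 173–194, 1994.
15. Studený, M., Multiinformation and the problem of characterization of conditional independence relations, *Problems Control Inform. Theory* 18, 3–16, 1989.
16. Studený, M., Conditional independence relations have no finite complete characterization, in *Transactions of the 11th Prague Conference*, Vol. B, Kluwer, Dordrecht, 377–396, 1992.
17. Studený, M., Conditional independence and natural conditional functions, *Internat. J. Approx. Reasoning* 12, 43–68, 1995.
18. Studený, M., Conditional independence structures over four discrete random variables revisited: Conditional Ingleton inequalities, *IEEE Trans. Inform. Theory* 67, 7030–7049, 2021.
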